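# When Are Belief Points Enough? Tight Error Bounds for Memory-Bounded Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-Bounded Dynamic Programming (MBDP) solves decentralized POMDPs by keeping only the policy trees that are best for a set of belief states. We ask what error remains when this set becomes dense. For two agents, we determine the worst-case error up to a universal constant for every observation model and every horizon $T\ge3$. It is $\min\{T,T^2\kappa_T\}$, where $\kappa_T$ is the value of a convex program that depends only on $T$ and the observation table. In particular, MBDP converges on all problems with a given table if and only if each agent's observation is a sufficient statistic of the joint observation. A backup that is polynomial in the number of observations attains the same guarantee. If the table has rank $r$ and the partner's observation adds at most $J$ nats of information, the error is $O(T^{7/4}(rJ)^{1/4})$. A new family of sensors shows that all three exponents are optimal.

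## 1 Introduction

Decentralized POMDPs (DEC-POMDPs) describe teams whose members share a reward but act on private observations. The finite-horizon problem is NEXP-complete [Bernstein *et al.*, 2000], so long horizons call for approximate methods. An influential one is Memory-Bounded Dynamic Programming [Seuken and Zilberstein, 2007a]. It builds policy trees from the last step backwards. At each level it keeps the best joint tree for each of a bounded number of belief states.

Seuken and Zilberstein [2007b] made MBDP scale to larger observation sets through partial backups, and stated a bound on the loss caused by that step. They left open the error caused by selecting trees at belief states. For a single agent this error vanishes as the belief points become dense [Pineau *et al.*, 2003]. They observed that the argument does not carry over to teams, whose members do not share a belief state during execution.

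This suggests a sharper question. *For which observation models are belief points enough, and how much can be lost with the others?* We answer it for two agents. Let rewards lie in $[0,1]$, and let $\mathrm{Err}_T$ be the largest error that survives dense sampling, over all dynamics and rewards with a given observation table. We define a *consensus gap* $\kappa_T$ of the table and prove that

$$\tfrac1{1000}\min\{T,\,T^2\kappa_T\}\;\le\;\mathrm{Err}_T\;\le\;4\min\{T,\,T^2\kappa_T\}.$$

We then determine how large this can be when the agents are almost equally informed. Among tables of rank at most $r\ge2$ in which the partner's observation adds at most $J$ nats, the largest error is

$$\Theta\big(\min\{T,\;T^{7/4}(rJ)^{1/4}\}\big).$$

Thus private information of order $1/(rT^3)$ per step can already cost a constant fraction of the reward range, and information of smaller order cannot.

Section 4 presents a polynomial-time backup to which our upper bounds also apply. Section 5 proves the error bounds and characterizes convergence. Section 6 discusses existing benchmarks and introduces the sensors that attain the exponents. We end with the limits of the analysis and some open questions.

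## 2 Related Work

Most successors of MBDP address the cost of a backup. Carlin and Zilberstein [2008] merge observations using value information, and Dibangoye *et al.* [2009] search for the best backup by branch and bound. Kumar and Zilberstein [2010] show that this search is NP-hard and give a multiplicative approximation. These methods are measured against a full backup, which leaves the selection error untouched. Corona and Charpillet [2010] propose a different selection criterion and evaluate it experimentally. We know of no earlier bound, in terms of the observation model, on the distance between MBDP and the optimal policy.

With free communication a DEC-POMDP becomes a POMDP [Pynadath and Tambe, 2002]. The closest quantitative results are those of Kao and Subramanian [2022], who bound the loss from a given compression of private and common histories, and Karabag *et al.* [2022], who bound the loss from missing communication by the total correlation of a given policy. Our parameter depends only on the observation table and the horizon, and our bound is matched from below for every table.

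Several of our tools come from elsewhere. The consensus gap and its dual are modeled on the deficiency of Le Cam [1964], and on the comparison of team information structures by Lehrer *et al.* [2010]. The backup uses the labeling algorithm of Kleinberg and Tardos [2002]. Summing conditional variances along a trajectory is a technique from the analysis of MDPs [Azar *et al.*, 2013]. Theorem 3 samples beliefs with the exponential mechanism [McSherry and Talwar, 2007] and uses a dimension estimate of the kind given by Kalai and Vempala [2006].

## 3 Solving Decentralized POMDPs

**Definition 1 (DEC-POMDP)** A two-agent DEC-POMDP has finite sets $S$ of states, $A=A_1\times A_2$ of joint actions and $\Omega=\Omega_1\times\Omega_2$ of joint observations, an initial belief $b^0$, and a horizon $T$. Taking $a$ in state $s$ earns $R(s,a)\in[0,1]$. The next state is $s'\sim P(\cdot|s,a)$. Then $o=(o_1,o_2)\sim O(\cdot|a,s')$ is drawn, and agent $i$ sees $o_i$.

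For general rewards, all errors scale by $R_{\max}-R_{\min}$. Observations that depend on the previous state, as in [Seuken and Zilberstein, 2007b], are covered by storing that state in the current one.

A local policy is a tree with actions at its nodes and local observations on its edges. We write $V(\delta,s)$ for the expected total reward of a joint tree $\delta$ from state $s$, and extend $V$ and $R$ linearly to beliefs. Let $V^*$ be the optimal value at $b^0$. Let $V^c\ge V^*$ be the optimal value of a centralized controller that sees the joint observations. Total variation distance is denoted by $d$, and logarithms are natural.

**Definition 2 (Sensor)** A *sensor* is a finite set $\mathcal P$ of distributions on $\Omega$, called *rows*. The sensor of a joint action $a$ is $\mathcal P_a=\{O(\cdot|a,s'):s'\in S\}$. A problem *has sensor* $\mathcal P$ if $\mathcal P_a=\mathcal P$ for all $a$.

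**Selection at Belief Points** MBDP uses nonempty sets $B_1,\dots,B_T$ of at most $maxTrees$ beliefs each, with $B_T=\{b^0\}$. For $t=1,\dots,T$ and each $b\in B_t$ it computes a joint tree $\delta^t_b$ of depth $t$. Agent $i$'s components of these trees form the set $Q_i^t$. A *full backup* chooses $\delta_b^t$ to maximize the value at $b$, over all root actions and all assignments of subtrees from $Q_1^{t-1}$ and $Q_2^{t-1}$. The output is $\delta^T=\delta^T_{b^0}$. The *density* of the belief points is

$$\rho=\max_{t<T}\;\max_{b\in\Delta S}\;\min_{b'\in B_t}d(b,b').$$

We allow two belief points to select the same tree. The published pseudocode deletes each selected tree from the candidates, and so turns into exhaustive enumeration when $maxTrees$ is large enough. Our version isolates the effect of selecting by beliefs. Section 5.2 extends the lower bound to the deletion rule.

## 4 MBDP with Labeling Backups

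### 4.1 Motivation

The two components of $\delta_b^t$ were chosen to work together. Nothing is known about how one of them performs with a tree chosen for another belief. It is therefore natural to treat the retained joint trees as *labels*. After a step, each agent picks a label from its own observation. The label should suit the new state, and both agents should pick the same one. If every disagreement is charged its largest possible cost, the backup becomes a uniform labeling problem.

### 4.2 The Backup

At level $1$, choose the best joint action for each belief point. Now fix $t\ge2$, a belief $b\in B_t$ and a joint action $a$. These determine a distribution $\Pr(s',o)$. For each label $\ell\in B_{t-1}$, put

$$v(o_1,\ell)=\sum_{s',o_2}\Pr(s',o)\,V(\delta^{t-1}_\ell,s').$$

A *fractional labeling* $x$ gives a distribution $x_i(\cdot|o_i)$ over labels for each local observation. Its score is

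$$F_{b,a}(x)=\sum_{o_1,\ell}x_1(\ell|o_1)\,v(o_1,\ell)-2(t-1)\sum_o\Pr(o)\,d_o,$$

where $d_o=d\big(x_1(\cdot|o_1),x_2(\cdot|o_2)\big)$. Maximizing the score is a linear program. The following rounding result is due to Kleinberg and Tardos [2002]. We include a proof of the form we need.

**Lemma 1.** *Given $x$, one can find in polynomial time maps $f_i:\Omega_i\to B_{t-1}$ with*
$$\sum_{o_1}v(o_1,f_1(o_1))-(t-1)\Pr\big(f_1(o_1)\ne f_2(o_2)\big)\;\ge\;F_{b,a}(x).$$

**Proof:** Let $n=|B_{t-1}|$. A *move* $(\ell,\theta)$ gives label $\ell$ to every unlabeled $o_i$ with $x_i(\ell|o_i)>\theta$. A pair $o$ is *open* while both its members are unlabeled. It is *split* if the first move that labels one member does not label the other.

Define a potential as follows. Each $o_1$ contributes $v(o_1,\ell)$ if it has label $\ell$, and the average of $v(o_1,\cdot)$ under $x_1(\cdot|o_1)$ if it is unlabeled. Each open pair contributes $-2(t-1)\Pr(o)d_o$, and each split pair contributes $-(t-1)\Pr(o)$. The initial potential is $F_{b,a}(x)$.

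Choose $\ell$ and $\theta\in[0,1)$ uniformly. An unlabeled $o_1$ receives a given label $\ell$ with probability $x_1(\ell|o_1)/n$, so its expected contribution is unchanged. An open pair becomes split with probability $2d_o/n$ and ceases to be open with probability at least $1/n$. So its expected contribution does not decrease.

Moves that label nothing leave the potential unchanged. Hence some move labels an observation without lowering the potential. At most $n(|\Omega_1|+|\Omega_2|)$ different moves label something, so we can find one by enumeration. Repeat until everything is labeled. The final labels differ only on split pairs. □

Given these maps, agent $i$ takes action $a_i$ and, after $o_i$, continues with its component of $\delta^{t-1}_{f_i(o_i)}$. All continuation values lie in $[0,t-1]$, so a disagreement costs at most $t-1$. Algorithm 1 therefore guarantees

$$V(\delta_b^t,b)\;\ge\;R(b,a)+F_{b,a}(x)\qquad\text{for all }a\text{ and }x.\tag{1}$$

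A full backup also satisfies (1), because it maximizes over a set that contains these trees.

---

**Algorithm 1**: MBDP with Labeling Backups

```
for each b in B_1:  δ[1,b] ← best joint action for b
for t = 2 to T:
    for each b in B_t:
        for each joint action a:
            x ← maximizer of F_{b,a}
            round x by Lemma 1 and build the joint tree
        δ[t,b] ← the best of these trees at b
return δ[T,b⁰]
```

---

## 5 Theoretical Analysis

### 5.1 Error Bound

Suppose each agent guesses a *joint* observation $z\in\Omega$, in order to feed it to a centralized policy. The guess does not have to be correct. It is enough that the two guesses agree and that, in every state, they have the distribution of the true joint observation. Our parameter measures how nearly both requirements can be met.

**Definition 3 (Consensus Gap)** A *guess rule* $g$ gives a distribution $g_i(\cdot|o_i)$ on $\Omega$ for each local observation. For a row $p$, let $p^g=\sum_op(o)\,g_1(\cdot|o_1)$. The *tests* for $p$ are

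$$\Phi_T(p)=\{\varphi:\Omega\to[-1,1]\;:\;E_p\varphi=0,\ \ E_p\varphi^2\le1/T\}.$$

Put

$$\mathrm{dis}_p(g)=\sum_op(o)\,d\big(g_1(\cdot|o_1),g_2(\cdot|o_2)\big),\qquad \mathrm{bias}_p(g)=\max_{\varphi\in\Phi_T(p)}|E_{p^g}\varphi|.$$

The *consensus gap* of $\mathcal P$ is

$$\kappa_T(\mathcal P)=\min_g\;\max_{p\in\mathcal P}\;\big[\mathrm{dis}_p(g)+\mathrm{bias}_p(g)\big].$$

This is a convex program of size polynomial in the observation table. The variance condition reflects the fact that $T$ observations cannot all have a large influence on one bounded total reward.

**Lemma 2.** *With $w$ ranging over distributions on $\mathcal P$ and each $\varphi_p$ over $\Phi_T(p)$,*
$$\kappa_T(\mathcal P)=\max_{w,(\varphi_p)}\;\min_g\;\sum_pw(p)\big[\mathrm{dis}_p(g)-E_{p^g}\varphi_p\big].$$

**Proof:** Each $\Phi_T(p)$ is compact, convex and closed under negation. So $\kappa_T$ is the displayed expression with minimum and maximum exchanged. The tuples $(w(p),w(p)\varphi_p)_p$ form a compact convex set. The objective is linear on this set, and is convex and continuous in $g$. The minimax theorem permits the exchange. □

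**Lemma 3.** *Replace each row $p=O(\cdot|a,s')$ by a distribution $\tilde p$ such that $|E_{\tilde p}\varphi|\le\kappa$ for all $\varphi\in\Phi_T(p)$. Then the value of every deterministic centralized policy changes by at most $3T^2\kappa$.*

**Proof:** We may assume $T\kappa\le1/3$. Let $Z\in[0,1]$ be the total reward divided by $T$. Reveal the states and observations one at a time. For any prefix, let $M$ be the expectation of $Z$ when the prefix is completed using the original model. We follow $M$ along a trajectory of the modified model.

Drawing a state preserves the expectation of $M$ and does not decrease that of $M^2$. Consider the draw of an observation whose original row is $p$. Let $m(z)$ be the value of $M$ after outcome $z$, and put $v=\mathrm{Var}_p\,m$. Then $E_pm=M$ and $E_pm^2=M^2+v$.

Both $m$ and $m^2$ take values in $[0,1]$ and have variance at most $4v$ under $p$, since squaring is $2$-Lipschitz on $[0,1]$. Because $(1+Tv)^2\ge4Tv$, each becomes a test when centered and divided by $1+Tv$. Hence

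$$|E_{\tilde p}m-M|\le\kappa(1+Tv),\qquad E_{\tilde p}m^2\ge M^2+v-\kappa(1+Tv).$$

Let $Y$ be the expected sum of the variances $v$ in the modified model. Summing the second inequality gives $1\ge Y-T\kappa(1+Y)$, so

$$1+Y\le\frac{2}{1-T\kappa}\le3.$$

Summing the first shows that the expectation of $Z$ changes by at most $T\kappa(1+Y)\le3T\kappa$. □

**Theorem 1.** *Let $\kappa=\max_a\kappa_T(\mathcal P_a)$. With full backups or labeling backups, MBDP satisfies*
$$V^*-V(\delta^T,b^0)\;\le\;V^c-V(\delta^T,b^0)\;\le\;T^2(4\kappa+\rho).$$

**Proof:** Choose an optimal guess rule $g^a$ for each $\mathcal P_a$. Let $\pi$ be an optimal deterministic centralized policy, defined on all histories. Consider the modified model that emits $z\sim g_1^a(\cdot|o_1)$ in place of $o$. For an observation history $h$ of length $T-t$, let $W_h\in[0,t]^S$ be the value vector of the remaining $t$ steps of $\pi$ in this model. Lemma 3 gives

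$$b^0\cdot W_\emptyset\ge V^c-3T^2\kappa.\tag{2}$$

Set $e_0=0$ and $e_t=e_{t-1}+2(t-1)\kappa+2t\rho$. We prove two statements by induction on $t$, for all $h$ of length $T-t$:

- (i) If $b\in B_t$, then $V(\delta_b^t,b)\ge b\cdot W_h-e_{t-1}-2(t-1)\kappa$.
- (ii) If $t<T$, then for every belief $b$ some $\ell\in B_t$ satisfies $V(\delta^t_\ell,b)\ge b\cdot W_h-e_t$.

Statement (i) implies (ii). Take the point $\ell\in B_t$ nearest to $b$. Both value vectors lie in $[0,t]^S$, so passing from $\ell$ to $b$ changes each value by at most $t\rho$.

**Base case ($t=1$):** Statement (i) holds because the best joint action is selected.

**Inductive step ($t-1\to t$):** Fix $b\in B_t$ and let $a=\pi(h)$. In the modified model, let $b_z$ be the posterior of the next state given $z$. Apply (ii) at level $t-1$ to the belief $b_z$ and the history $hz$, and call the resulting label $\ell(z)$. If $z$ has probability zero, choose any label.

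Let $x_i(\cdot|o_i)$ be the distribution of $\ell(z)$ when $z\sim g_i^a(\cdot|o_i)$. Applying a map does not increase total variation, so $\sum_o\Pr(o)d_o\le\kappa$. By (1),

$$
\begin{aligned}
V(\delta_b^t,b)&\ge R(b,a)+\sum_z\Pr(z)\,V(\delta^{t-1}_{\ell(z)},b_z)-2(t-1)\kappa\\
&\ge R(b,a)+\sum_z\Pr(z)\,b_z\cdot W_{hz}-e_{t-1}-2(t-1)\kappa\\
&=b\cdot W_h-e_{t-1}-2(t-1)\kappa.
\end{aligned}
$$

At $t=T$ the error term in (i) equals $T(T-1)(\kappa+\rho)$. Together with (2), this proves the theorem. □

### 5.2 A Matching Lower Bound

Theorem 1 compares MBDP with a centralized controller, which may seem wasteful. We now show that every sensor admits a problem on which a *decentralized* policy beats MBDP by the same order of magnitude. The good policy uses actions that are useful only when information is private. No belief state makes such an action the best choice.

**Theorem 2.** *For every sensor $\mathcal P$ and every $T\ge3$ there is a problem with sensor $\mathcal P$, with $O(T^{3/2}|\mathcal P|)$ states and at most $2|\Omega|$ actions per agent, on which MBDP with full backups satisfies*
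$$V^*-V(\delta^T,b^0)\;\ge\;\tfrac1{1000}\min\{T,\,T^2\kappa_T(\mathcal P)\}.$$
*This holds for every choice of $maxTrees$, belief points and tie-breaking.*

**Proof:** Write $\kappa=\kappa_T(\mathcal P)$. We may assume $\kappa>0$, and hence $|\Omega|\ge2$. Take optimal $w$ and $(\varphi_p)$ from Lemma 2. Put

$$\lambda=\tfrac12\min\{1,T\kappa\},\qquad \eta=10^{-4}\lambda,\qquad N=\lfloor(T-1)/2\rfloor,$$

$$\psi_p=\tfrac14\big[\varphi_p-\lambda(\varphi_p^2-E_p\varphi_p^2)\big].$$

Then $E_p\psi_p=0$ and $|\psi_p|\le3/8$. Also $N\ge T/4$ and $T-N-1\ge T/3$.

**The problem.** A state consists of the step number $t\in\{1,\dots,T\}$, a counter $y$ and a row $p\in\mathcal P$. The counter starts at $0$ and takes values among the multiples of $1/\lceil\sqrt T\rceil$ in $[-2,2]$. At every step the row is drawn afresh from $w$. The joint observation received on entering a state is drawn from that state's row.

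Agent $i$ can *claim* an element of $\Omega$ or *report* an element of $\Omega_i$. A joint action *names* $z=(z_1,z_2)$ if both agents claim $z$, or if they report $z_1$ and $z_2$ respectively. All other joint actions name nothing.

Step $t$ is *active* if $2\le t\le N+1$ and $|y|<1$. The counter changes only in active steps, by an increment $X$. If the action names $z$, then $X$ is $\psi_p(z)$, rounded randomly and without bias to an adjacent multiple of $1/\lceil\sqrt T\rceil$. Otherwise $X=-1$. The reward is

$$(1-\eta)\,\frac{2+y}{4}\,\mathbf 1[t\ge N+2]\;+\;\eta\,\mathbf 1[\text{both agents claim}].$$

If each agent reports its latest observation, every increment has conditional mean zero. Therefore

$$V^*\ge(1-\eta)(T-N-1)/2.\tag{3}$$

**MBDP keeps only claims.** Every joint action that contains a report has the same transitions, in every state, as some pair of claims. That pair earns $\eta$ more. So a best backup, at any belief, has two claims at its root. By induction on depth, all nodes of all retained trees are claims.

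**Claims drive the counter down.** Fix a joint policy that only claims. Condition on the trajectory up to an active step, before that step's row and observation are drawn. The two claims are then functions $f_1(o_1)$ and $f_2(o_2)$ of the new observation. Put

$$q=\Pr(f_1\ne f_2),\qquad u=E\,\varphi_p(f_1)^2.$$

Lemma 2, applied to this deterministic guess rule, gives $E\,\varphi_p(f_1)\le q-\kappa$. On a disagreement, $X=-1\le\psi_p(f_1)-5/8$. Using $\kappa\ge2\lambda/T$, we obtain

$$EX\le\tfrac14\Big(q-\kappa-\lambda u+\frac\lambda T\Big)-\tfrac58q\;\le\;-\frac\lambda4\Big(q+u+\frac1T\Big).$$

Next, $|\psi_p|\le(3|\varphi_p|+1/T)/8$, so $\psi_p^2\le\varphi_p^2+1/(32T)$. Rounding adds variance at most $1/(4T)$. Thus $EX^2\le q+u+1/T$, and

$$-EX\;\ge\;\frac\lambda8\Big(EX^2+\frac1T\Big).\tag{4}$$

Now remove the conditioning. Let $y_*$ be the final counter, $D=-Ey_*$ and $\beta=\Pr(|y_*|\ge1)$. Let $H$ be the expected sum of the squared increments. If $|y_*|<1$, then all $N$ steps were active. Summing (4) therefore gives

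$$D\ge\frac\lambda8\Big(H+\frac{1-\beta}4\Big).$$

In an active step, the conditional mean increase of $y^2$ is $2y\,EX+EX^2\le-2EX+EX^2$. Hence $\beta\le Ey_*^2\le2D+H$. Combining the two estimates gives $D\ge\frac\lambda8(\frac14-2D)$. Since $\lambda\le1/2$, it follows that $D\ge\lambda/36$.

The policy's value is at most $(1-\eta)(T-N-1)(2-D)/4+\eta T$. By (3), it loses at least

$$(1-\eta)\frac{T\lambda}{432}-\eta T\;\ge\;\frac{T\lambda}{500}\;=\;\frac{\min\{T,T^2\kappa\}}{1000}.\qquad\square$$

The belief points were arbitrary, so better heuristics and recursive runs of MBDP do not help. For the published deletion rule, give every claim $maxTrees$ interchangeable copies. At each selection, an undeleted pair of copies with the same subtrees still beats any candidate with a report at its root. The same lower bound follows.

Define $\mathrm{Err}_T(\mathcal P)$ by taking the supremum of $V^*-V(\delta^T,b^0)$ over all problems with sensor $\mathcal P$ and all full-backup runs of density at most $\rho$, and then letting $\rho\to0$.

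**Corollary 1.** *For every sensor and every $T\ge3$,*
$$\tfrac1{1000}\min\{T,T^2\kappa_T\}\le\mathrm{Err}_T(\mathcal P)\le4\min\{T,T^2\kappa_T\}.$$
*The same two bounds hold for the largest value of free communication, $\sup(V^c-V^*)$, over problems with sensor $\mathcal P$.*

**Proof:** No loss exceeds $T$, so both upper bounds follow from Theorem 1. The first lower bound is Theorem 2. For the second, remove the reports from its problem. A centralized controller still attains the right side of (3) by claiming the true joint observation. □

### 5.3 Convergence

We next relate the consensus gap to two familiar quantities. The *rank* $r$ of a sensor is the dimension of the span of its rows. Its *private information* is

$$J=\max_{i}\;\max_{w}\;I(p\,;o\mid o_i),\qquad\text{where }p\sim w,\ o\sim p.$$

Thus $J=0$ exactly when each $o_i$ is a sufficient statistic of $o$ for the row.

**Theorem 3.** *Every sensor satisfies $\min\{1/T,\kappa_T\}\le6\,(rJ/T)^{1/4}$. Consequently, for $T\ge3$,*
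$$\mathrm{Err}_T(\mathcal P)\le24\,T^{7/4}(rJ)^{1/4}.$$

**Proof:** Take optimal $w$ and $(\varphi_p)$ from Lemma 2. It suffices to construct one good guess rule against them, and we may ignore rows and observations of probability zero. Each agent will blur its posterior and then draw a joint observation consistent with the result.

We use the identity

$$E\,\mathrm{KL}(\beta\|\xi)=E\,\mathrm{KL}(\beta\|\bar\beta)+\mathrm{KL}(\bar\beta\|\xi),\tag{5}$$

valid for a random distribution $\beta$ with mean $\bar\beta$ and a fixed distribution $\xi$.

Let $\beta_o$ and $\beta_{o_i}$ be the posteriors of $p$ given $o$ and $o_i$. Let $K$ be the convex hull of the $\beta_o$. It contains $w$ and every $\beta_{o_i}$. The $\beta_o$ are normalized columns of the matrix $(w(p)p(o))$, so $K$ has dimension $k\le r-1$. For $m>0$ and $\beta\in K$, define a probability density on $K$ by

$$\gamma_\beta(\xi)=\frac{e^{-m\,\mathrm{KL}(\beta\|\xi)}}{C(\beta)},\qquad C(\beta)=\int_Ke^{-m\,\mathrm{KL}(\beta\|\xi)}\,d\xi.$$

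The integral uses $k$-dimensional volume, or a unit mass if $k=0$. Since $w\in K$, every point in the relative interior of $K$ has full support, and so $C(\beta)>0$.

**Blurring loses little.** The function $f(\xi)=m\,\mathrm{KL}(\beta\|\xi)$ is convex and vanishes at $\beta$. For $0<\tau<1$, the map $\xi\mapsto\beta+\tau(\xi-\beta)$ sends $K$ into itself and scales volume by $\tau^k$. Convexity of $f$ and Jensen's inequality give

$$C(\beta)\ge\tau^k\int_Ke^{-\tau f}\ge\tau^k\,C(\beta)\exp\big((1-\tau)E_{\gamma_\beta}f\big).$$

Taking logarithms, dividing by $1-\tau$ and letting $\tau\to1$ yields

$$E_{\xi\sim\gamma_\beta}\mathrm{KL}(\beta\|\xi)\le r/m.\tag{6}$$

**Blurring hides private information.** Prékopa's theorem [1973] states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Since KL divergence is jointly convex, $\log C$ is concave on $K$. We have

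$$\mathrm{KL}(\gamma_{\beta_{o_i}}\|\gamma_{\beta_o})=m\,E_{\xi\sim\gamma_{\beta_{o_i}}}\big[\mathrm{KL}(\beta_o\|\xi)-\mathrm{KL}(\beta_{o_i}\|\xi)\big]+\log\frac{C(\beta_o)}{C(\beta_{o_i})}.$$

Average over $o$, using $E[\beta_o\mid o_i]=\beta_{o_i}$. By (5), the first term averages to $m\,I(p;o\mid o_i)\le mJ$. By concavity, the second has nonpositive average. Pinsker's and Jensen's inequalities give

$$E\,d(\gamma_{\beta_{o_i}},\gamma_{\beta_o})\le\varepsilon:=\sqrt{mJ/2}.\tag{7}$$

**The guess rule.** Consider the experiment $p\sim w$, $o\sim p$, $\xi\sim\gamma_{\beta_o}$. Let $\nu(\cdot|\xi)$ be the conditional distribution of $o$ given $\xi$. Agent $i$ draws $\xi\sim\gamma_{\beta_{o_i}}$ and guesses $z\sim\nu(\cdot|\xi)$.

Compare this with the ideal guess that draws $\xi$ from $\gamma_{\beta_o}$, and let $\tilde p$ be the distribution of the ideal guess given $p$. By (7), the average disagreement is at most $2\varepsilon$. Replacing agent 1's guess by the ideal one changes the average test value by at most $2\varepsilon$. Lemma 2 therefore gives

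$$\kappa_T\le4\varepsilon+\sum_pw(p)\,|E_{\tilde p}\varphi_p|.\tag{8}$$

In the experiment above,

$$\sum_pw(p)\,\mathrm{KL}(p\|\tilde p)\le I(p;o\mid\xi)=E\,\mathrm{KL}\big(\beta_o\,\|\,E[\beta_o|\xi]\big)\le E\,\mathrm{KL}(\beta_o\|\xi)\le\frac rm.$$

The first step is convexity of KL divergence. The second holds because $\xi$ depends on $p$ only through $o$. The third is (5) conditioned on $\xi$, and the last is (6).

Let $H_p^2=\sum_z(\sqrt{\tilde p(z)}-\sqrt{p(z)})^2$, which is at most $\mathrm{KL}(p\|\tilde p)$. Write

$$\tilde p-p=(\sqrt{\tilde p}-\sqrt p)^2+2\sqrt p\,(\sqrt{\tilde p}-\sqrt p).$$

The Cauchy–Schwarz inequality and the definition of a test give $|E_{\tilde p}\varphi_p|\le H_p^2+2H_p/\sqrt T$. Substituting in (8),

$$\kappa_T\le2\sqrt{2mJ}+2\sqrt{\frac r{mT}}+\frac rm.$$

If $J=0$, let $m\to\infty$. Otherwise take $m=\sqrt{r/(TJ)}$ and write $u=(rJ/T)^{1/4}$. The bound becomes $(2\sqrt2+2)u+Tu^2$, which is at most $6u$ when $Tu\le1$. When $Tu>1$, we have $1/T<u$. The bound on $\mathrm{Err}_T$ follows from Corollary 1. □

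**Corollary 2.** *If $J=0$, the value found by MBDP tends to $V^*$ as $\rho\to0$, on every problem with sensor $\mathcal P$. If $J>0$, then $\mathrm{Err}_T(\mathcal P)>0$ for every $T\ge3$, and $\mathrm{Err}_T(\mathcal P)\ge T/1000$ for all sufficiently large $T$.*

**Proof:** The first statement follows from Theorems 1 and 3.

Suppose $\kappa_1=0$, and let $g$ be an optimal guess rule. The functions $\mathbf 1_z-p(z)$ belong to $\Phi_1(p)$, so $p^g=p$ for every row. The two agents' guess distributions also coincide almost surely. Hence either agent can generate from $o_i$ a guess $z$ such that $(p,z)$ has the distribution of $(p,o)$. Data processing gives $I(p;o_i)\ge I(p;o)$ for every prior, so $J=0$.

Thus $J>0$ implies $\kappa_1>0$. Dividing tests by $\sqrt T$ shows that $\kappa_T\ge\kappa_1/\sqrt T$. Corollary 1 now gives both remaining claims, the second for $T\ge\max\{3,\kappa_1^{-2}\}$. □

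### 5.4 Complexity Properties

**Theorem 4.** *On rational inputs, Algorithm 1 runs in time polynomial in $T$ and the encoding sizes of the problem and the belief sets. For fixed $|S|$, it can find a policy of value at least $V^c-4T^2\max_a\kappa_T(\mathcal P_a)-\epsilon$ in time polynomial in the problem size, $T$ and $1/\epsilon$.*

**Proof:** The algorithm solves at most $T\cdot maxTrees\cdot|A|$ linear programs, each with $O(|\Omega|\cdot maxTrees)$ variables and constraints. Rounding is polynomial by Lemma 1. The values of all pairs in $Q_1^t\times Q_2^t$ are computed from those of the previous level, and their bit lengths grow linearly in $t$.

For the second statement, put $\rho=\epsilon/T^2$. Use all beliefs whose entries are multiples of $1/\lceil|S|/\rho\rceil$. This set has density at most $\rho$ and at most $(2+|S|/\rho)^{|S|-1}$ points. Apply Theorem 1. □

The algorithm never computes $\kappa_T$ or a guess rule. By Theorems 1 and 2, for every sensor, the NP-hard full backup improves its worst-case limiting error by at most a constant factor.

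## 6 Examples

### 6.1 Existing Benchmark Problems

The guarantee is useful when the agents receive nearly the same information. Suppose a signal $c$ depends on the state, and the joint observation is drawn from a channel $n(\cdot|c)$ that returns $(c,c)$ with probability at least $\varepsilon$. Take $g_i(\cdot|o_i)=n(\cdot|o_i)$. Then $\mathrm{dis}_p(g)\le1-\varepsilon$ and $d(p,p^g)\le1-\varepsilon$, so $\kappa_T\le3(1-\varepsilon)$. The total error is at most

$$12\,T^2(1-\varepsilon)+T^2\rho.$$

This has the form of the partial-backup bound of Seuken and Zilberstein [2007b]. Here $\varepsilon$ is the probability that the signal reaches both agents intact.

The tiger and box-pushing benchmarks behave differently. In the tiger problem the agents hear independent noisy signals, so the listening sensor has $J>0$. In box pushing, each row is a point mass at some $o$. The test $\mathbf 1[z\ne o]$ gives

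$$\mathrm{dis}_p(g)+\mathrm{bias}_p(g)\ge\big(g_1(o|o_1)-g_2(o|o_2)\big)+\big(1-g_1(o|o_1)\big)=1-g_2(o|o_2).$$

Two different rows share the same $o_2$, so $\kappa_T\ge1/2$. By Theorem 2, this sensor admits problems on which MBDP loses $\Omega(T)$. Any explanation of its success on box pushing must therefore use the dynamics or the rewards.

### 6.2 Reading Dials

We finish with sensors on which Theorem 3 is tight. Two agents read a panel of dials. Their readings differ in at most one dial, and by at most one notch.

**Theorem 5.** *For all $r\ge2$, $T\ge3$ and $J>0$, there is a sensor of rank at most $r$ and private information at most $J$ such that*
$$\mathrm{Err}_T(\mathcal P)\ge\tfrac1{15000}\min\{T,\;T^{7/4}(rJ)^{1/4}\}.$$

**Proof:** Put

$$k=r-1,\qquad\sigma=\tfrac12\min\{1,(kTJ)^{1/4}\},\qquad L=\lfloor\sqrt T/\sigma\rfloor.$$

Then $L\ge3$, so $2(L-1)\ge L+1>\sqrt T/\sigma$. Let $h$ map $\{1,\dots,L\}$ affinely to equally spaced points from $-1$ to $1$. Under the uniform distribution, $h$ has mean zero and second moment $H\in[1/3,1]$.

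The agents observe $x,y\in\{1,\dots,L\}^k$ respectively. Define a base distribution $\mu$ as follows. Draw $x$ uniformly. With probability $1/2$, set $y=x$. Otherwise obtain $y$ by increasing a uniformly chosen coordinate of $x$ by one, leaving it unchanged if it equals $L$. The rows are

$$p_{j,\theta}(x,y)=\mu(x,y)\big(1+\sigma\theta\,h(x_j)\big),\qquad j\in\{1,\dots,k\},\quad\theta=\pm1.$$

Their rank is at most $k+1=r$.

**Private information.** The distribution of $y$ given $x$ is the same in all rows, so $I(p;o\mid x)=0$. For every prior, (5) gives

$$I(p;o\mid y)\le\max_pE_{y\sim p}\,\mathrm{KL}\big(p(\cdot|y)\,\|\,\mu(\cdot|y)\big).$$

Bound KL divergence by $\chi^2$ divergence. For the row $p_{j,\theta}$, the expectation is then at most

$$E_{y\sim\mu}\frac{\sigma^2\,\mathrm{Var}_\mu(h(x_j)\mid y)}{1+\sigma\theta\,E_\mu[h(x_j)\mid y]}\le2\sigma^2E_\mu\big(h(x_j)-h(y_j)\big)^2\le\frac{4\sigma^2}{k(L-1)^2}\le\frac{16\sigma^4}{kT}\le J.$$

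**Consensus gap.** In Lemma 2, take $w$ uniform. For $z=(x',y')$, put

$$\varphi_{j,\theta}(z)=\frac{\theta\,h(x'_j)-\sigma H}{2\sqrt T}.$$

This has mean zero under $p_{j,\theta}$ and absolute value at most $1/\sqrt T$, so it is a test.

Fix a guess rule $g$. Its average disagreement is $q=E_\mu\,d(g_1(\cdot|x),g_2(\cdot|y))$. Let $\Lambda$ be the sum of $d(g_1(\cdot|x),g_1(\cdot|x+e_j))$ over all edges of the grid. Bound each term by the triangle inequality through $g_2(\cdot|x+e_j)$. This uses each observation pair $(x,x+e_j)$ once, and each pair $(x,x)$ at most $k$ times. The former has probability $1/(2kL^k)$ and the latter at least $1/(2L^k)$. Hence

$$\Lambda\le2kL^kq.$$

Let $G_j(x)$ be the mean of $h(x'_j)$ under $g_1(\cdot|x)$. On a grid line in direction $j$, the average of $h(x_j)G_j(x)$ is at most half the range of $G_j$, because $h$ has mean zero and $|h|\le1$. Across an edge, $G_j$ changes by at most twice that edge's term in $\Lambda$. So the line's average is at most the line's contribution to $\Lambda$. There are $kL^{k-1}$ lines in total, and therefore

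$$E\big[\theta\,h(x'_j)\big]=\frac\sigma k\sum_jE_x\big[h(x_j)G_j(x)\big]\le\frac{\sigma\Lambda}{kL^{k-1}}\le2\sigma Lq.$$

The left side averages over the row, the observation and agent 1's guess. Since $\sigma L\le\sqrt T$, the objective in Lemma 2 is at least

$$q+\frac{\sigma H-2\sigma Lq}{2\sqrt T}\;\ge\;\frac{\sigma}{6\sqrt T}.$$

Thus $T^2\kappa_T\ge\frac1{12}\min\{T^{3/2},\,T^{7/4}(kJ)^{1/4}\}$. Corollary 1 and $k\ge r/2$ complete the proof. □

## 7 Conclusion

Selecting policy trees at belief states leaves an error that denser sampling cannot remove. We have determined its worst case, up to a universal constant, for every two-agent sensor. The error vanishes exactly when each observation is a sufficient statistic of the joint one. For every other sensor it is eventually linear in the horizon. Between these cases, the tight bound in terms of rank and private information is $\min\{T,T^{7/4}(rJ)^{1/4}\}$. The upper bounds give a complete error bound of the kind sought by Seuken and Zilberstein [2007b], and they hold for a backup that is polynomial in the number of observations.

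The analysis takes the worst case over dynamics and rewards, so it does not predict performance on a particular benchmark. We have not optimized the constants or evaluated labeling backups experimentally. Our lower bound uses a state space that grows with $T$, and it is open whether the exponent $7/4$ persists when $|S|$ is fixed. It would also be useful to find a tractable selection rule that keeps trees whose only merit is that they work without agreement. Theorem 2 shows that such a rule must look beyond the best joint tree for each belief state.
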